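# Approximation by Signed Sums of a Rigid Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a convex polytope $P$ with nonempty interior in $\mathbb{R}^n$, $n\ge2$. We determine which functions can be approximated in $L^p(\mathbb{R}^n)$, $1\le p<\infty$, by adding and subtracting indicator functions of congruent copies of $P$. They are exactly the integer-valued functions whose integral is an integer multiple of the volume of $P$. This is a version with weights $\pm1$ of Cybenko's completeness theorem for a rigid rectangle, and it holds for every such polytope. In particular, any decision function supported on a set of finite measure is computed exactly outside a set of arbitrarily small measure. For a parallelepiped, almost every choice of $n+1$ orientations suffices and no choice of $n$ does. The main theorem also holds for a Baire-typical convex body, but it fails for the ball.

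**Key words.** Neural networks, Quantized approximation, Pompeiu problem, Signed tilings.

## 1. Introduction

We study the approximation of functions on all of $\mathbb{R}^n$ by finite sums

$$G(x)=\sum_{j=1}^N\alpha_j\,\sigma(U_jx+y_j),\tag{1}$$

where the $U_j$ are rotations, $y_j\in\mathbb{R}^n$, and $\sigma$ is the indicator function of one bounded set. Cybenko [C, Section 4] observed that, for a rectangle and real weights $\alpha_j$, such sums are dense in $L^1(\mathbb{R}^n)$ even though the rectangle is never rescaled. Here we also give up the freedom to rescale its height. We require

$$\alpha_j\in\{-1,+1\}$$

and call (1) a *signed sum*.

A signed sum takes integer values, and its integral is an integer multiple of $\int\sigma$. Our main result, Theorem 2, says that for a convex polytope in dimension $n\ge2$ these are the only restrictions that survive in an $L^p$ limit, $1\le p<\infty$.

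For example, every measurable set of volume one in $\mathbb{R}^3$ is, up to an arbitrarily small $L^1$ error, a signed sum of regular tetrahedra of volume one. The error cannot be zero even when the set is a cube. Comparing volumes would give $\sum\alpha_j=1$, and the cube would then have the Dehn invariant of the tetrahedron [D].

With real weights, density follows from the Pompeiu property, which was established for polytopes by Brown, Schreiber and Taylor [BST] and Williams [W]. Machado and Robins [MR] give a direct proof, and Kiss and Laczkovich [KL] treat the analogous problem for finite sets. These results concern linear spaces. Signed sums form only a group, so the Hahn–Banach argument of [C] does not apply to them. Direct rounding does not work either, since changing one weight by $1/2$ changes $G$ by $1/2$ on a whole copy of the polytope.

Integer weights have been studied in two related settings. Exact signed tilings by bricks and polyominoes are treated in [B] and [CL], and with rescaling in [Ke]. Density of additive semigroups in Banach spaces is surveyed in [BS]. In particular, Borodin and Konyagin [BK] constructed a function on the line whose sums of shifts are dense in $L^p(\mathbb{R})$ for $2\le p<\infty$, and [U] reaches $1<p<\infty$. In those results the function is designed for the purpose and the closure is a linear space. Here the function is prescribed and the closure contains no line. We know of no earlier result like Theorem 2, even for a square.

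The proof begins with real weights and replaces each of them by rapid switching, as in the chattering lemma of control theory [G]. This leaves an error of order one that consists of thin stripes. To erase the stripes, we construct signed sums that move a tiny piece of mass a tiny distance and do almost nothing else. Differences along the edges reduce the polytope to small patterns at its vertices. Small rotations, combined by an annihilating polynomial as in Prony's method, cancel all of these patterns but one. An argument with ideals of difference operators, in the spirit of [B], turns the surviving pattern into the required move.

Section 2 contains these constructions. Section 3 deduces the main theorem and its consequences for decision regions. Section 4 treats parallelepipeds and curved bodies, and Section 5 lists what remains open.

## 2. Main Results

Throughout, $n\ge2$ and $1\le p<\infty$. We write $m$ for Lebesgue measure and identify functions that agree almost everywhere. A *polytope* is compact and convex and has nonempty interior. A *copy* of a set is its image under a rotation in $SO(n)$ followed by a translation.

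Let $\Lambda$ be the group of signed sums, with repeated terms allowed, and put

$$d(f)=\inf_{G\in\Lambda}\|f-G\|_p .$$

Then $d$ is subadditive and invariant under rigid motions, and $d(f-G)=d(f)\le\|f\|_p$ for $G\in\Lambda$.

Write $\tau_au(x)=u(x-a)$ and $\Delta_a=1-\tau_a$. Let $\mathcal R$ be the commutative ring of finite integer combinations of translations. For a subgroup $V\subset\mathbb{R}^n$, let $J_V\subset\mathcal R$ be the ideal generated by the $\Delta_a$ with $a\in V$. We have

$$\Delta_{a+b}=\Delta_a+\tau_a\Delta_b,\qquad \Delta_{-a}=-\tau_{-a}\Delta_a .$$

Hence $J_{V+V'}=J_V+J_{V'}$, and $J_{\mathbb{Z}a}$ is generated by $\Delta_a$.

Let $\mathcal B$ be the group of bounded, measurable, integer-valued functions with bounded support. We use the following elementary fact repeatedly.

**(A)** Fix a parallelepiped $\Pi$. Every $u\in\mathcal B$ is an $L^p$ limit of integer combinations of indicators of cells of the lattice tilings by $2^{-k}\Pi$. Each combination uses a single $k$, and all are supported in one bounded set. If $\int u=0$, the coefficients of each combination can be made to sum to zero.

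To obtain such a combination $u'$, approximate the level sets of $u$ by unions of cells. If $\int u=0$, correct the sum of the coefficients by adding $\pm1$ on distinct cells of total measure $|\int u'|\le\|u-u'\|_1$.

Errors at small scales will be measured by

$$\|u\|_*=\sum_{k\in\mathbb{Z}^n}\|u\|_{L^p(k+[0,1)^n)},$$

which is the $L^1$ norm when $p=1$. This norm dominates $\|u\|_p$, and the two are comparable on functions whose supports have bounded diameter. Composition with an invertible affine map is bounded for $\|\cdot\|_*$. The bound depends only on the norms of the linear part and its inverse, so translations are uniformly bounded.

If $\Phi$ is a finite subset of a lattice $\Gamma$, then

$$\Big\|\sum_{\gamma\in\Phi}\tau_\gamma u\Big\|_p\le C_\Gamma\,|\Phi|^{1/p}\,\|u\|_* .\tag{2}$$

To see this, reduce to $\Gamma=\mathbb{Z}^n$ and split $u$ along unit cubes. The translates of each piece have disjoint supports.

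Write $x=(x',x'')\in\mathbb{R}^{n-2}\times\mathbb{R}^2$ and let $S$ be the plane $x'=0$. For $0<s<1$ put

$$D_s=\operatorname{diag}(s,s^2,\dots,s^{n-2},s^{n-1},s^{n-1}).$$

When $n=2$, this means $S=\mathbb{R}^2$ and $D_s=sI$.

**Definition.** A function $u\in\mathcal B$ is a *limit pattern* of $\sigma$ if there are $G_s\in\Lambda$ with $\|G_s\circ D_s-u\|_*\to0$ as $s\to0$. We denote the set of limit patterns by $T$.

**Definition.** We call $\sigma$ *mobile* if $\Delta_bu\in T$ for all $u\in\mathcal B$ and $b\in S$.

Call a subset of $\mathcal B$ *stable* if it is a translation-invariant subgroup that is closed in $\mathcal B$ for $\|\cdot\|_*$. The set $T$ is stable.

**Theorem 1.** *Let $\sigma$ be the indicator function of a polytope $P$, and suppose that $\sigma$ is mobile. Then $d(f)=0$ for every $f\in\mathcal B$ with $\int f=0$.*

**Proof.** By (A) we may assume that $f$ is an integer combination of indicators of cubes. Fix $\eta>0$.

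*Step 1: real weights.* We use the Pompeiu property of polytopes: a continuous function on $\mathbb{R}^n$ whose integral over every copy of $P$ vanishes is identically zero ([W]; [MR, Corollary 1.3]).

Let $Y$ be the real span of the functions $\Delta_a1_K$, where $K$ is a copy of $P$ and $a\in\mathbb{R}^n$. Suppose that $h\in L^\infty$ annihilates $Y$. For every test function $\rho$ and every $a$, the continuous function $\Delta_a(\rho*h)$ integrates to zero over all copies of $P$, so it vanishes. Thus $h$ is constant and annihilates $f$. By the Hahn–Banach theorem, $f$ lies in the $L^1$ closure of $Y$.

It also lies in the closure for the norm $\|\cdot\|_1+\|\cdot\|_p$. Indeed, choose a mollifier $\rho$ with $\rho*f$ close to $f$ in this norm. If $g_0\in Y$ is close enough to $f$ in $L^1$, then $\rho*g_0$ is close to $\rho*f$ by Young's inequality. The Riemann sums for $\rho*g_0$ belong to $Y$ and converge in both norms. We therefore obtain

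$$g=\sum_i c_i\,\Delta_{a_i}1_{K_i},\qquad \|f-g\|_1+\|f-g\|_p<\eta .$$

Using $-\Delta_a1_K=\Delta_{-a}1_{K+a}$ and splitting terms, we arrange that $0<c_i<1$ and $a_i\neq0$.

*Step 2: switching.* For real $c$, put $\chi_c(t)=\lfloor t\rfloor-\lfloor t-c\rfloor$. This function has period one and mean $c$, and it takes only the values $\lfloor c\rfloor$ and $\lceil c\rceil$. Consequently

$$\int_0^1|\chi_c|^p\le|c|+2^p|c|^p.\tag{3}$$

Consider one term $c\,\Delta_a1_K$ of $g$. For each facet $F$ of $K$ not parallel to $a$, let $E_F=F+[0,1]a$. Let $\ell_F$ be the affine function with $\ell_F(z+ta)=t$ for $z\in F$. Put $\epsilon_F=1$ if $a$ points into $K$ across $F$, and $\epsilon_F=-1$ otherwise. Restricting to lines parallel to $a$ shows that

$$1_{K+ta}-1_{K+t'a}=\sum_F\epsilon_F1_{F+[t,t']a}\qquad(t<t').$$

Hence $c\,\Delta_a1_K=\sum_F\epsilon_F\,c\,1_{E_F}$, while for each positive integer $M$,

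$$\sum_{j=0}^{M-1}\big(1_{K+ja/M}-1_{K+(j+c)a/M}\big)=\sum_F\epsilon_F\,\chi_c(M\ell_F)\,1_{E_F}.\tag{4}$$

Let $H_M\in\Lambda$ be the sum of (4) over all terms of $g$.

*Step 3: erasing oscillations.* Let $E$ be a bounded set whose boundary has measure zero. Let $\ell,\ell'$ be affine functions with linearly independent gradients. Let $\psi:\mathbb{R}^2\to\mathbb{Z}$ be bounded, measurable and $\mathbb{Z}^2$-periodic, with mean zero. We claim that

$$d\big(1_E\,\psi(M\ell,M\ell')\big)\to0\qquad(M\to\infty).\tag{5}$$

After a rigid motion, $(\ell,\ell')(x)=Lx''$ for an invertible $2\times2$ matrix $L$. Put

$$\Gamma=\mathbb{Z}^{n-2}\times L^{-1}\mathbb{Z}^2,\qquad Q=[0,1)^{n-2}\times L^{-1}[0,1)^2,\qquad u(x)=1_Q(x)\,\psi(Lx'').$$

By (A) in the plane, $u$ is a limit of sums of functions $\Delta_bv$ with $b\in S$ and $v\in\mathcal B$. Mobility gives $u\in T$. Let $G_s$ be corresponding signed sums, and take $s^{n-1}=1/M$.

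Let $\Phi$ be the set of $\gamma\in\Gamma$ with $D_s(Q+\gamma)\subset E$, and let $E_s$ be the union of these cells. Then $|\Phi|\det D_s\le m(E)/m(Q)$. Also $m(E\setminus E_s)\to0$, because the diameters of the cells tend to zero. Changing variables and using (2), we get

$$
\begin{aligned}
\Big\|\sum_{\gamma\in\Phi}\tau_{D_s\gamma}G_s-1_{E_s}\psi(M\ell,M\ell')\Big\|_p
&=(\det D_s)^{1/p}\Big\|\sum_{\gamma\in\Phi}\tau_\gamma(G_s\circ D_s-u)\Big\|_p\\
&\le C\,\|G_s\circ D_s-u\|_* ,
\end{aligned}
$$

with $C$ independent of $s$. This proves (5).

*Step 4: conclusion.* The cubes of $f$ and the prisms $E_F$ divide their union into finitely many disjoint sets $E_k$ with boundaries of measure zero. These sets do not depend on $M$, and $f$, $g$ and $H_M$ vanish outside them. On $E_k$ the function $f-g$ is a constant $\beta_k$, and

$$f-H_M=f_k+\sum_i\varphi_i(M\ell_i).$$

Here $f_k$ is an integer, each $\varphi_i$ is one of the functions $\pm\chi_c$, and each $\ell_i$ is one of the $\ell_F$. The mean of $f_k+\sum_i\varphi_i$ is $\beta_k$.

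Choose a nonzero linear function $\ell_0$ whose gradient is not parallel to that of any $\ell_F$. On $E_k$,

$$f-H_M-\chi_{\beta_k}(M\ell_0)=\sum_i\big[\varphi_i(M\ell_i)-\varphi_i(M\ell_0)\big]+\Big[f_k+\sum_i\varphi_i-\chi_{\beta_k}\Big](M\ell_0).$$

Each bracket is covered by (5), the last with a function $\psi$ that ignores its second variable. Since $d(f)=d(f-H_M)$ for every $M$, it follows that

$$d(f)^p\le\lim_{M\to\infty}\Big\|\sum_k1_{E_k}\chi_{\beta_k}(M\ell_0)\Big\|_p^p=\sum_km(E_k)\int_0^1|\chi_{\beta_k}|^p .$$

By (3), the right side is at most $\eta+2^p\eta^p$. Let $\eta\to0$. ∎

It remains to show that every polytope gives a mobile $\sigma$. For a stable set $T'$, define the ideal

$$I(T')=\{\omega\in\mathcal R:\ \omega\mathcal B\subset T'\}.$$

By continuity of translation, the set of tuples $(b_1,\dots,b_r)$ with $\Delta_{b_1}\cdots\Delta_{b_r}\in I(T')$ is closed. Mobility means that $J_S\subset I(T)$. The first lemma produces nonzero elements of $I(T)$.

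**Lemma 1.** *Let $\sigma$ be the indicator function of a polytope $P$. There are nonzero vectors $a_1,\dots,a_r$ such that $J_{\mathbb{R}a_1}\cdots J_{\mathbb{R}a_r}\subset I(T)$.*

**Proof.** Choose faces $F_0\subset\dots\subset F_{n-2}$ of $P$ with $\dim F_i=i$. Replacing $P$ by a copy does not change $\Lambda$. We may therefore assume that $F_0=\{0\}$, and that for $1\le i\le n-2$ the face $F_i$ spans the first $i$ coordinate axes and lies in $\{x_i\ge0\}$. For each vertex $w$, let $C_w$ be the cone generated by $P-w$.

*Step 1: limits of the cones.* For a nonzero linear form $\lambda$, the expression $\lambda(D_sx)$ is a polynomial in $s$. Its lowest nonzero coefficient is a linear form $\lambda^0(x)$. Applying this to the facet inequalities $\lambda\ge0$ of $C_w$, we see that $1_{C_w}\circ D_s$ converges almost everywhere to the indicator of the set $W_w$ defined by the inequalities $\lambda^0>0$.

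The cone $W_0$ is simplicial. Exactly two facets contain $F_{n-2}$, and they give two independent forms in $x''$. For any other facet through $0$, let $i$ be least such that $\lambda$ does not vanish on $F_i$. Then $\lambda^0$ is a positive multiple of $x_i$. Every $i$ with $1\le i\le n-2$ occurs, since $F_{i-1}$ is an intersection of facets. So $W_0$ is the product of $(0,\infty)^{n-2}$ and a planar wedge.

*Step 2: reduction to the vertices.* Fix $t>0$. For each edge $e$ of $P$, choose a direction vector $v_e$. Choose the integer $k_e$ so that

$$a_{e,s}=s^{k_e}D_s^{-1}v_e$$

tends to a nonzero limit $a_e$. Put $\Omega_s=\prod_e\Delta_{ts^{k_e}v_e}$.

The Brianchon–Gram identity [BR] writes $1_P$ as the sum, over all nonempty faces $F$, of $(-1)^{\dim F}$ times the indicator of the tangent cone at $F$. When $\dim F\ge1$, that cone is invariant under translation along an edge, so $\Omega_s$ annihilates its indicator. Therefore

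$$\Omega_s1_P=\sum_w\tau_w\Omega_s1_{C_w}.\tag{6}$$

Put

$$h_{w,s}=(\Omega_s1_{C_w})\circ D_s=\Big(\prod_e\Delta_{ta_{e,s}}\Big)(1_{C_w}\circ D_s).$$

The cone $C_w$ can be triangulated into simplicial cones generated by edges of $P$ [BR]. If a simplicial cone has generators $z_1,\dots,z_n$, then $\Delta_{z_1}\cdots\Delta_{z_n}$ maps its indicator to the indicator of the parallelepiped that they span. Replacing $\Delta_{z_i}$ by $\Delta_{-z_i}$ only translates the result by $-z_i$ and changes its sign.

Hence the $h_{w,s}$ are uniformly bounded and are supported in one fixed ball. By Step 1 and continuity of translation, they converge in $L^p$ to

$$h_w=\Big(\prod_e\Delta_{ta_e}\Big)1_{W_w}.$$

*Step 3: isolating one vertex.* Let $\pi$ be the orthogonal projection onto $S$. Choose a skew-symmetric matrix $A$ such that $a_w=\pi Aw$ is nonzero for every vertex $w\neq0$. This is possible because, as $A$ varies, $Aw$ fills the hyperplane $w^\perp$, whereas $\ker\pi$ has dimension $n-2$. Each vertex thus excludes only a proper subspace of matrices. For $w=0$ we have $a_w=0$.

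For a fixed integer $j\ge0$, let $U_{j,s}=\exp(-jts^{n-1}A)$. Since $s^{n-1}D_s^{-1}\to\pi$ and $D_s\to0$,

$$D_s^{-1}U_{j,s}D_s\to I,\qquad D_s^{-1}(U_{j,s}w-w)\to-jta_w.\tag{7}$$

Put $G_{j,s}=(\Omega_s1_P)\circ U_{j,s}\in\Lambda$. By (6), the contribution of $w$ to $G_{j,s}\circ D_s$ at the point $D_s^{-1}w+z$ is

$$h_{w,s}\big(D_s^{-1}U_{j,s}D_sz+D_s^{-1}(U_{j,s}w-w)\big).$$

By (7), this function of $z$ converges in $L^p$ to $\tau_{ta_w}^{\,j}h_w$, with supports in a fixed ball. Translations are uniformly bounded for $\|\cdot\|_*$, so in that norm

$$G_{j,s}\circ D_s=\sum_w\tau_{D_s^{-1}w}\,\tau_{ta_w}^{\,j}h_w+o(1).\tag{8}$$

Define $\omega_j\in\mathcal R$ by the polynomial identity

$$\sum_j\omega_jX^j=\prod_{w\ne0}(X-\tau_{ta_w}).$$

Apply $\omega_j$ to (8) and sum over $j$. The left side is again of the form $G_s\circ D_s$ with $G_s\in\Lambda$. On the right, the term for $w$ involves the value of this polynomial at $X=\tau_{ta_w}$, which is zero unless $w=0$. We conclude that

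$$\Big(\prod_{w\ne0}\Delta_{ta_w}\Big)\Big(\prod_e\Delta_{ta_e}\Big)1_{W_0}\in T.$$

List the vectors $a_w$ ($w\neq0$) and $a_e$ as $a_1,\dots,a_r$. They do not depend on $t$. Taking further differences along the $n$ generators of $W_0$ replaces $W_0$ in the last formula by any dilate of a fixed parallelepiped. By (A) and stability,

$$\Delta_{ta_1}\cdots\Delta_{ta_r}\in I(T)\qquad\text{for all }t>0.$$

Using a common denominator gives $\Delta_{t_1a_1}\cdots\Delta_{t_ra_r}\in I(T)$ for all rational $t_i$, and taking limits gives it for all real $t_i$. ∎

The next lemma lets us pass from products of differences to a single difference.

**Lemma 2.** (i) *Let $\mathfrak a_{ik}$, $1\le i\le q$, $1\le k\le r$, be ideals of $\mathcal R$. Then*

$$\prod_\kappa\sum_i\mathfrak a_{i\kappa(i)}\subset\sum_i\prod_k\mathfrak a_{ik},$$

*where $\kappa$ runs over all maps from $\{1,\dots,q\}$ to $\{1,\dots,r\}$.*

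(ii) *Let $T'$ be stable and let $V$ be a line through the origin. If $J_V^{\,\mu}\subset I(T')$ for some $\mu\ge1$, then $J_V\subset I(T')$.*

**Proof.** (i) A term in the expansion of the left side selects one pair $(i,\kappa(i))$ for every $\kappa$. Suppose that for each $i$ some pair $(i,k_i)$ is never selected. Then no pair could have been selected for the map $i\mapsto k_i$. So there is an $i$ for which all $r$ pairs are selected, and the term lies in $\prod_k\mathfrak a_{ik}$.

(ii) It is enough to show that $\Delta_bu$, for $0\neq b\in V$ and $u\in\mathcal B$, is a $\|\cdot\|_*$ limit of elements of $J_V^2\mathcal B$. For $\mu\ge2$, applying elements of $J_V^{\mu-2}$ then gives $J_V^{\mu-1}\subset I(T')$, and we can iterate.

By (A), we may assume that $u$ is the indicator of a parallelepiped with an edge $\delta b$, $\delta>0$. Let $Q_t$ be the parallelepiped with the same base and with this edge replaced by $tb$. Restricting to lines parallel to $b$ gives

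$$\Delta_{tb}1_{Q_{t'}}=\Delta_{t'b}1_{Q_t}\qquad(t,t'>0).\tag{9}$$

For every positive integer $k$, it follows that

$$\Delta_b1_{Q_\delta}-\Delta_{k\delta b}1_{Q_{1/k}}=\Delta_{\delta b}\sum_{j=0}^{k-1}\big(\tau_{jb/k}-\tau_{j\delta b}\big)1_{Q_{1/k}}\in J_V^2\mathcal B.$$

The subtracted term has norm $O(k^{-1/p})$. ∎

**Lemma 3.** *The indicator function of every polytope is mobile.*

**Proof.** Let $\mathcal H$ be the group of linear maps

$$L(x',x'')=(x',Rx''+Bx'),$$

where $R\in SO(2)$ and $B$ is a $2\times(n-2)$ matrix. Every $L\in\mathcal H$ is a limit of $D_s^{-1}U_sD_s$ for suitable rotations $U_s$. Indeed, rotations of $S$ commute with $D_s$. For the shears, let $D_s'=\operatorname{diag}(s,\dots,s^{n-2})$ and take

$$U_s=\exp\begin{pmatrix}0&-B_s^{\mathrm T}\\ B_s&0\end{pmatrix},\qquad B_s=s^{n-1}B(D_s')^{-1}.$$

After conjugation by $D_s$, the lower left block of the exponent is $B$ and the upper right block is $O(s^2)$.

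If $G_s\circ D_s\to u$, then $(G_s\circ U_s)\circ D_s\to u\circ L$. Thus $T$ is invariant under $\mathcal H$. Since $(\Delta_au)\circ L^{-1}=\Delta_{La}(u\circ L^{-1})$, Lemma 1 gives

$$\prod_{k=1}^rJ_{\mathbb{R}La_k}\subset I(T)\qquad(L\in\mathcal H).$$

Choose $L_1,\dots,L_{2r+1}\in\mathcal H$ so that, for each $k$, the span of any three of the vectors $L_ia_k$ contains $S$. A generic choice has this property. If $a_k\in S$, it suffices that the vectors $R_ia_k''$ be pairwise nonparallel. If $a_k'\ne0$, the vectors $L_ia_k$ have the same first component, and it suffices that no three of the points $R_ia_k''+B_ia_k'$ be collinear.

Every map $\kappa:\{1,\dots,2r+1\}\to\{1,\dots,r\}$ takes some value three times. Hence $\sum_iJ_{\mathbb{R}L_ia_{\kappa(i)}}$ contains $J_S$. By Lemma 2(i), a power of $J_S$ lies in $I(T)$. Applying Lemma 2(ii) to each line in $S$ gives $J_S\subset I(T)$. ∎

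## 3. Application to Artificial Neural Networks

When $\sigma$ is the indicator of a polytope, each term of (1) is a conjunction of hard limiters. A signed sum is thus a network whose units have congruent receptive fields and whose output weights carry one bit each. We can now describe exactly what such networks approximate.

Let $Z_p(\sigma)$ be the set of integer-valued $f\in L^p(\mathbb{R}^n)$ for which $\int f$ is an integer multiple of $\int\sigma$. The integral exists because

$$\|u\|_1\le\|u\|_p^p\qquad\text{for integer-valued }u.\tag{10}$$

**Theorem 2.** *Let $n\ge2$ and $1\le p<\infty$, and let $\sigma$ be the indicator function of a convex polytope in $\mathbb{R}^n$ with nonempty interior. The closure in $L^p(\mathbb{R}^n)$ of the sums*

$$\sum_{j=1}^N\pm\,\sigma(U_jx+y_j),\qquad U_j\in SO(n),\quad y_j\in\mathbb{R}^n,$$

*is exactly $Z_p(\sigma)$.*

**Proof.** The set $Z_p(\sigma)$ contains $\Lambda$, and it is closed by (10). Conversely, let $f\in Z_p(\sigma)$. After subtracting an integer multiple of $\sigma$, we may assume that $\int f=0$. Truncating $f$ in height and support gives elements of $\mathcal B$ that converge to $f$ in $L^p$ and in $L^1$. Their integrals tend to zero, and can be made zero by adding or subtracting the indicator of a small cube. Theorem 1 and Lemma 3 now apply. ∎

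The restrictions on $n$ and $p$ are necessary. On the line, the Fourier transforms of all translates of an interval share a zero. For $p=\infty$, the group $\Lambda$ is already closed.

If we measure only the set on which the network errs, the condition on the integral disappears.

**Theorem 3.** *Let $\sigma$ be as in Theorem 2, and let $f\in L^1(\mathbb{R}^n)$ be integer-valued. For every $\varepsilon>0$ there is a signed sum $G$ with*

$$m\{x\in\mathbb{R}^n:G(x)\ne f(x)\}<\varepsilon .$$

**Proof.** Choose a positive integer $k$ and a cube $Q$ with $m(Q)<\varepsilon/2$ such that $f+k1_Q\in Z_1(\sigma)$. Theorem 2 gives a signed sum with $\|f+k1_Q-G\|_1<\varepsilon/2$. This difference is integer-valued, so it vanishes outside a set of measure less than $\varepsilon/2$. ∎

Theorem 3 applies to the decision function that equals $j$ on the $j$th of finitely many disjoint sets of finite measure, and zero elsewhere. Off the exceptional set, the network returns the class label itself, with no thresholding.

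Reducing modulo two gives a geometric statement. Every measurable set of finite measure differs by arbitrarily small measure from the symmetric difference of finitely many copies of the given polytope.

## 4. Results for Other Activation Functions

The proof of Theorem 2 places no bound on the number of orientations. For parallelepipeds, and so for the rectangle of [C], we can determine the least number.

**Theorem 4.** *Let $n\ge2$ and $1\le p<\infty$, and let $\sigma$ be the indicator function of a parallelepiped. For Haar-almost every $(U_1,\dots,U_{n+1})\in SO(n)^{n+1}$, the signed sums that use only these rotations are dense in $Z_p(\sigma)$. No set of $n$ rotations has this property.*

**Proof.** Let $K_i$ be the copy in the $i$th orientation, translated to have a vertex at the origin, and let $a_{i1},\dots,a_{in}$ be its edges there. Let $T'$ consist of the elements of $\mathcal B$ that are $L^p$ limits of the permitted signed sums. This set is stable. Applying (9) in each edge direction gives

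$$\Big(\prod_k\Delta_{a_{ik}}\Big)1_{\delta K_i}=\Big(\prod_k\Delta_{\delta a_{ik}}\Big)1_{K_i}\in T'\qquad(\delta>0).$$

By (A), $\prod_kJ_{\mathbb{Z}a_{ik}}\subset I(T')$ for each $i$.

For each map $\kappa:\{1,\dots,n+1\}\to\{1,\dots,n\}$, let $\Gamma_\kappa$ be the group generated by the vectors $a_{i\kappa(i)}$. These vectors are independent and uniformly distributed on spheres, and each affine hyperplane meets a sphere in a null set. So almost surely the first $n$ of them form a basis, and the coordinates of the last in that basis, together with $1$, are rationally independent. By Kronecker's theorem, every $\Gamma_\kappa$ is then dense in $\mathbb{R}^n$.

Lemma 2(i) gives $\prod_\kappa J_{\Gamma_\kappa}\subset I(T')$. Taking limits, we find that a power of $J_{\mathbb{R}^n}$ lies in $I(T')$. By Lemma 2(ii), $\Delta_b\mathcal B\subset T'$ for all $b$. By (A), $T'$ contains every element of $\mathcal B$ with integral zero. We finish as in the proof of Theorem 2.

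Given only $n$ orientations, choose one edge from each so that the chosen edges are linearly independent. Let $\xi$ have inner product $2\pi$ with each of them. The Fourier transform of every permitted sum vanishes at $\xi$, and by (10) so does that of every $L^p$ limit. But if $Q$ is a small cube and $\xi^{\mathrm T}b=\pi$, the Fourier transform of $\Delta_b1_Q\in Z_p(\sigma)$ does not vanish at $\xi$. ∎

Flat faces and corners were used heavily in Section 2, but the conclusion does not require them. A *convex body* is a compact convex set with nonempty interior. With the Hausdorff metric, the convex bodies form a Baire space.

**Theorem 5.** *Let $n\ge2$. The convex bodies $K\subset\mathbb{R}^n$ whose signed sums are dense in $Z_p(1_K)$ for every $1\le p<\infty$ form a dense $G_\delta$ set. This set contains strictly convex bodies with $C^1$ boundary arbitrarily close to a ball, but it contains no ball.*

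**Proof.** Let $f_1,f_2,\dots$ enumerate the integer combinations of indicators of dyadic cubes that have integral zero. For positive integers $i,k,p$, let $\mathcal O_{ikp}$ be the set of bodies $K$ for which some signed sum of copies of $K$ is at $L^p$ distance less than $1/k$ from $f_i$. This set is open, because $K\mapsto1_K$ is continuous into $L^p$. It is dense, because it contains all polytopes.

By (A) and the reduction in the proof of Theorem 2, the intersection of the $\mathcal O_{ikp}$ is the set in the statement. Integer exponents suffice here, since $\|u\|_p^p$ is nondecreasing in $p$ for integer-valued $u$.

The strictly convex bodies with $C^1$ boundary form a residual set [Kl], which gives the second assertion. Finally, the Fourier transform of the indicator of a ball vanishes on a sphere, so the last argument in the proof of Theorem 4 excludes balls. ∎

## 5. Summary

For a convex polytope in dimension at least two, the only obstructions to $L^p$ approximation by signed sums, $1\le p<\infty$, are integrality of the values and divisibility of the integral. Table 1 compares our results with the closest earlier ones.

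**Table 1**

| Activation and motions | Weights | Closure | Source |
|---|---|---|---|
| Rectangle, all rigid motions | real | $L^1(\mathbb{R}^n)$ | [C] |
| Convex polytope, all rigid motions | real | $L^1(\mathbb{R}^n)$ | [BST], [W], [MR] |
| Specially constructed function, shifts | $+1$ | $L^p(\mathbb{R})$, $1<p<\infty$ | [BK], [U] |
| Convex polytope, all rigid motions | $\pm1$ | $Z_p(\sigma)$ | Theorem 2 |
| Parallelepiped, shifts and almost any $n+1$ rotations | $\pm1$ | $Z_p(\sigma)$ | Theorem 4 |
| Baire-typical convex body, all rigid motions | $\pm1$ | $Z_p(\sigma)$ | Theorem 5 |

Three questions remain. We have not bounded the number of terms needed for a given accuracy. We do not know whether finitely many orientations suffice for every polytope. Finally, Cybenko suggested that his rectangle could be replaced by any convex set with a corner. For real weights this follows from [W]. For weights $\pm1$ we have proved it for all polytopes, but it remains open for general curved sets with a corner, where Step 2 of Lemma 1 is no longer available.
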